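# OPTIMAL BIAS ORDER OF POLYNOMIAL TRANSFORMATION KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We determine how much bias a polynomial transformation of degree $m\ge2$ can remove from a density estimator with a non-negative symmetric kernel, at a point where the density is positive and sufficiently smooth. The Taylor polynomial of the distribution function leaves, in general, a bias of order $h^{2\lceil m/2\rceil}$. We show that another polynomial of degree at most $m$, independent of the kernel and of the bandwidth $h$, always gives $O(h^{2m-2})$. For a non-empty open set of values of the derivatives of the density, no polynomial of that degree which is independent of $h$ does better. The corresponding rate $n^{-(2m-2)/(4m-3)}$ is attained with estimated coefficients. On the same open set it cannot be improved by any data-dependent polynomial whose slope varies moderately over the smoothing window, provided that the polynomial has to serve a non-random range of bandwidths, which may be narrow. The proofs use the iteration theory of complex polynomials.

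KEYWORDS: Bias reduction, lower bounds, non-negative kernels, parabolic fixed points, polynomial transformations, rates of convergence.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$ and distribution function $F$, and consider estimating $f$ at a fixed point $x$. A kernel density estimator (KDE) with a non-negative symmetric kernel $K$ and bandwidth $h$ has a bias of order $h^2$. One can do better, without giving up non-negativity, by first transforming the data so that their density is nearly flat. Abramson (1984) applied this idea locally. Ruppert and Cline (1994) used a smooth estimate of $F$ as the transformation and obtained arbitrarily high orders by iteration. The asymptotic expansion of their estimator is due to Hössjer and Ruppert (1995).

Hössjer and Ruppert (1994), henceforth HR, studied polynomial transformations $g$ of degree $m$. For $g'(x)>0$ their estimator is

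$$\hat f(x;g,h)=\frac{g'(x)}{nh}\sum_{i=1}^nK\Big(\frac{g(x)-g(X_i)}{h}\Big)\,I\Big(|x-X_i|\le\frac{2h}{g'(x)}\Big),\tag{1.1}$$

with $g$ the Taylor polynomial at $x$ of a pilot estimate of $F$. They found that the bias is of order two for both $m=1$ and $m=2$, and of order four for all $m\ge3$. The ceiling at four is caused by the pilot estimate. Even the Taylor polynomial of the true $F$, however, gives only the order $2\lceil m/2\rceil$ in general (Remark 1). This raises two questions:

- Is the failure at $m=2$ a property of the Taylor polynomial, or of all quadratics?
- What is the highest order that polynomials of degree $m$ can deliver for every smooth density?

A symmetric kernel responds only to the even derivatives of the transformed density, so the Taylor polynomial spends half of its coefficients on terms that cause no bias. Apart from location and scale, $g$ has $m-1$ coefficients. One might therefore hope to cancel $m-1$ bias terms and reach the order $2m$. But the equations are nonlinear, and their solution has to be real.

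We prove that, where $f$ is positive and has $2m-2$ continuous derivatives, the first $m-2$ equations always have a real solution, whereas the first $m-1$ need not. Hence, for transformations that do not depend on $h$, the answer to the second question is exactly $2m-2$ for every $m\ge2$. The orders compare as follows.

| Degree $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Estimator of HR | 2 | 4 | 4 | 4 | 4 | 4 | 4 |
| Taylor polynomial of $F$ | 2 | 4 | 4 | 6 | 6 | 8 | 8 |
| Best order available for all $f$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 |

Thus the orders found by HR are optimal for $m=2,3$ and for no larger $m$. To guarantee the order $2r\ge4$ one needs degree $r+1$, while the Taylor construction uses degree $2r-1$.

The lower bound extends to polynomials that depend on the data and on $f$ in any way, under two restrictions. The slope of $g$ must stay within 50 per cent of $g'(x)$ on the smoothing window, as it does in HR with probability tending to one. Also, the same $g$ must work for all bandwidths in a non-random interval whose endpoints have a fixed ratio. The second restriction excludes cancellations arranged at one particular bandwidth (Remark 4). For $m=1$ such cancellations were exploited by Devroye and Lugosi (2000) and Sain and Scott (2002).

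Choosing free functions so that successive bias terms vanish is familiar from variable bandwidth estimation; see Hall (1990) and Jones, McKay and Hu (1994). The rates obtained below are also available from higher order kernels and from iterated transformations. Our contribution is the exact relation between degree and order, which to our knowledge has not been determined before.

The proofs start from the following observation. Put $x=0$, $g(0)=0$ and $g'(0)=1$. For a locally constant density, the first bias terms vanish precisely when $p(t)=t-2g(t)$ satisfies $p(p(t))=t$ to high order. A theorem of Fatou bounds this order in terms of the number of critical points of $p$, and complex conjugation adds a sign restriction. This gives the lower bound. For the upper bound we construct, in every degree, a real polynomial attaining Fatou's bound, and we show that it is a regular solution of the equations.

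Such approximate involutions were studied by Cima, Gasull and Mañosa (2018), in connection with bifurcations of 2-cycles and with explicit real examples for certain degrees. Our construction adapts the pinching of Blaschke products (cf. McMullen, 2010). The proof of regularity adapts Thurston's contraction argument in the form developed by Epstein (1999).

Section 2 contains the assumptions and notation. Section 3 gives the two theorems, followed by remarks and proofs. The bias expansion and the lemmas on polynomials are proved in the appendix.

## 2. REGULARITY CONDITIONS AND SOME NOTATION

Throughout, $m\ge2$ is fixed and $k=m-1$. We assume:

(A1) The observations are i.i.d. with density $f$, $f(x)>0$, and $f$ has $2k$ continuous derivatives near $x$.

(A2) $K$ is a symmetric probability density which is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

Put $\mu_j=\int y^jK(y)\,dy$, so that $\mu_{2j}>0$. A polynomial $g$ of degree at most $m$ with $g'(x)>0$ can be written as $g(x+t)=g(x)+g'(x)g_c(t)$, where

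$$g_c(t)=t+c_1t^2+\dots+c_kt^{k+1}.$$

With the effective bandwidth $w=h/g'(x)$, the estimator (1.1) becomes

$$\hat f(c,w)=\frac1{nw}\sum_{i=1}^nK\Big(\frac{g_c(X_i-x)}{w}\Big)I(|X_i-x|\le2w).$$

For non-random $c\in\mathbb R^k$, let $b(c,w)=E\hat f(c,w)-f(x)$.

For a real or complex vector $c$ of any length and $\lambda\ge0$, define

$$S_\lambda c=(\lambda c_1,\lambda^2c_2,\dots),\qquad\|c\|=\max_i|c_i|^{1/i}.$$

Then $\|S_\lambda c\|=\lambda\|c\|$ and $g_c(wu)=wg_{S_wc}(u)$. We also write

$$\rho=\rho(c,w)=w\max(1,\|c\|).$$

The pair $(c,w)$ is called *admissible* if $|g_c'(t)-1|\le1/2$ for $|t|\le2w$. This means that $S_wc$ lies in a fixed compact neighbourhood $\mathcal D$ of $0\in\mathbb R^k$. Admissibility is preserved when $w$ decreases.

Let $Q_c$ be the branch of the inverse of $g_c$ with $Q_c(0)=0$. For an admissible pair, $|Q_c|\le2w$ and $0<Q_c'\le2$ on $[-w,w]$, and a change of variables gives

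$$E\hat f(c,w)=\int K(y)f(x+Q_c(wy))\,Q_c'(wy)\,dy.\tag{2.1}$$

Next put $a_i=f^{(i)}(x)/(i!f(x))$ and $a=(a_1,\dots,a_{2k})$; further entries are appended to $a$ when more derivatives are assumed. The bias coefficients are

$$B_j(c;a)=\operatorname{Res}\frac{1+a_1t+\dots+a_{2j}t^{2j}}{g_c(t)^{2j+1}},\qquad B_j(c)=B_j(c;0),\tag{2.2}$$

where Res always denotes the residue at the origin. Each $B_j$ is a real polynomial which is affine in $a$, with coefficient one for $a_{2j}$. It satisfies

$$B_j(S_\lambda c;S_\lambda a)=\lambda^{2j}B_j(c;a).\tag{2.3}$$

By Lemma A.1,

$$b(c,w)=f(x)\sum_{j=1}^k\mu_{2j}B_j(c;a)w^{2j}+o(\rho^{2k})\quad\text{as }\rho\to0.\tag{2.4}$$

Finally, define

$$\mathcal S_m=\{a\in\mathbb R^{2k}:\ B_1(c;a)=\dots=B_k(c;a)=0\text{ for some }c\in\mathbb R^k\},$$

and fix any number $\tau_0\in(0,1)$.

## 3. THE MAIN RESULTS

We begin with the bias.

**THEOREM 1.** Let $m\ge2$ and assume (A1)–(A2).

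(i) There is a $c\in\mathbb R^k$, depending only on $a_1,\dots,a_{2k-2}$, such that
$$b(c,w)=O(w^{2m-2})\quad\text{as }w\to0.$$

(ii) A fixed $c\in\mathbb R^k$ with $b(c,w)=o(w^{2m-2})$ exists if and only if $a\in\mathcal S_m$. The set $\mathcal S_m$ is closed, and both it and its complement have interior points. More precisely, if $f'(x)=\dots=f^{(2m-3)}(x)=0$, then

$$(-1)^mf^{(2m-2)}(x)>0\ \Longrightarrow\ a\notin\mathcal S_m,\tag{3.1a}$$

$$(-1)^mf^{(2m-2)}(x)<0\ \Longrightarrow\ a\in\operatorname{int}\mathcal S_m.\tag{3.1b}$$

(iii) If $a\notin\mathcal S_m$, there are $\kappa,w_0>0$ such that every admissible pair $(c,w)$ with $w\le w_0$ satisfies

$$\sup_{\tau_0\le\tau\le1}|b(c,\tau w)|\ge\kappa\rho(c,w)^{2m-2}\ge\kappa w^{2m-2}.\tag{3.2}$$

(iv) Suppose that $f$ has $2m$ continuous derivatives near $x$. If $a\in\mathcal S_m$, some fixed $c$ gives $b(c,w)=O(w^{2m})$. Given $a_1,\dots,a_{2m-1}$, there are at most finitely many values of $a_{2m}$ for which some fixed $c$ gives $o(w^{2m})$.

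To treat data-dependent transformations, put

$$\Delta_n(c,w)=\sup_{\tau_0\le\tau\le1}|\hat f(c,\tau w)-f(x)|,\qquad r_n=n^{-(2m-2)/(4m-3)}.$$

**THEOREM 2.** Let $m\ge2$ and assume (A1)–(A2).

(i) Let $w_n=n^{-1/(4m-3)}$. There is a statistic $\hat c_n$, not depending on $f$, such that $(\hat c_n,w_n)$ is admissible with probability tending to one and
$$\Delta_n(\hat c_n,w_n)=O_p(r_n).$$

(ii) Suppose that $a\notin\mathcal S_m$. Let $w_n$ be any non-random sequence with $w_n\to0$ and $nw_n\to\infty$. Let $\hat c_n$ be any random vectors, possibly depending on both the sample and $f$, such that $(\hat c_n,w_n)$ is admissible with probability tending to one. Then
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(\Delta_n(\hat c_n,w_n)\le\delta r_n\big)=0.$$

We comment on these statements before turning to their proofs.

*Remark 1.* The Taylor polynomial of $F$ corresponds to $c_i=a_i/(i+1)$. For smooth $f$ we then have $f(x+t)/(f(x)g_c'(t))=1+O(t^m)$, so that $B_j=0$ when $2j<m$. The next coefficient is $a_m$ for even $m$, and $a_{m+1}-(m+2)a_1a_m/2$ for odd $m\ge3$. The order is therefore $2\lceil m/2\rceil$ in general. For $m=3,4$ these coefficients reproduce the $h_2^4$ terms in formulas (3.2b) and (3.2c) of HR.

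*Remark 2.* For $m=2$,
$$B_1(c;a)=a_2-3a_1c_1+6c_1^2=\frac{2(f^{1/4})''(x)}{f(x)^{1/4}}+6\Big(c_1-\frac{a_1}4\Big)^2.$$
The linear choice $c_1=0$ and the Taylor choice $c_1=a_1/2$ lie symmetrically about the vertex of this parabola. This explains why HR found the same leading bias for $m=1$ and $m=2$. A fixed quadratic can remove that term if and only if $(f^{1/4})''(x)\le0$. For the standard normal density the condition is $|x|\le2$. For an exponential density it never holds.

*Remark 3.* The first improvement valid for all $f$ occurs at $m=4$. Here $B_1$ does not involve $c_3$, and $B_2$ is affine in $c_3$ with slope $30c_1-5a_1$. If $f'(x)\ne0$, it is enough to change the last coefficient of the Taylor polynomial. The quartic with
$$g'=f,\qquad g''=f',\qquad g'''=f'',\qquad g^{(4)}=f'''-\frac{ff^{(4)}}{10f'}\qquad\text{at }x$$
has bias $O(h^6)$.

*Remark 4.* The supremum in (3.2) cannot be dropped when $m\ge3$. The two choices $S_wc=(0,\pm1/24,0,\dots,0)$ are admissible, and by (2.1) their biases have opposite signs for small $w$. Some intermediate choice therefore has zero bias, for that one kernel and that one bandwidth. Inequality (3.2) shows that, when $a\notin\mathcal S_m$, the gain is lost at nearby bandwidths.

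*Remark 5.* Theorem 2(ii) also covers random bandwidths $\hat w$ with $\hat w/w_n\to1$ in probability, such as the bandwidth $h_2/\hat f_1(x)$ of HR. To see this, apply it with $\tau_0^{1/3}w_n$ and $\tau_0^{1/3}$ in place of $w_n$ and $\tau_0$. The transformations of HR are admissible with probability tending to one, by their Lemma A.1 and formula (A.9).

*Remark 6.* The statistic in Theorem 2(i) uses higher order pilot estimates of derivatives. These enter only through the coefficients, so the final estimate is non-negative. As in HR, the transformation varies with $x$, and the estimate need not integrate to one. Our results concern orders, and no claim is made about constants or moderate sample sizes.

*Proof of Theorem 1.* Lemmas A.2–A.4 supply three facts about the polynomials $B_j(c)=B_j(c;0)$.

(F1) The only solution in $\mathbb C^k$ of $B_1(c)=\dots=B_k(c)=0$ is $c=0$.

(F2) If $c\ne0$ is real and $B_j(c)=0$ for all $1\le j<k$, then $(-1)^mB_k(c)>0$.

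(F3) A vector $c^*$ as in (F2) exists. At any such vector the gradients of $B_1,\dots,B_{k-1}$ are linearly independent.

*Part (i).* For $k=1$, take $c=0$. For $k\ge2$, write $a'=(a_1,\dots,a_{2k-2})$. By (F3) and the implicit function theorem at $(c^*;0)$, there are $\eta,R>0$ such that

$$B_1(c;a')=\dots=B_{k-1}(c;a')=0\tag{3.3}$$

has a real solution with $\|c\|\le R$ whenever $\|a'\|\le\eta$.

Given any $a'\ne0$, apply this to $S_\lambda a'$ with $\lambda=\eta/\|a'\|$, and scale back by (2.3). If $a'=0$, take $c=0$. Thus (3.3) has, for every real $a'$, a real solution with

$$\|c\|\le(R/\eta)\|a'\|.\tag{3.4}$$

Part (i) now follows from (2.4).

*Part (ii).* The equivalence follows from (2.4), since $\mu_{2j}>0$.

We claim that the complex solutions $c$ of

$$B_1(c;a)=\dots=B_k(c;a)=0\tag{3.5}$$

stay bounded when $a$ does. Otherwise we could apply (2.3) with $\lambda=1/\|c\|\to0$ and pass to a convergent subsequence. The limit would have $\|c\|=1$ and contradict (F1). The claim implies that $\mathcal S_m$ is closed.

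Now let $a=(0,\dots,0,a_{2k})$. Then (3.5) reads
$$B_1(c)=\dots=B_{k-1}(c)=0,\qquad B_k(c)=-a_{2k}.$$
By (F2) there is no real solution when $(-1)^ma_{2k}>0$. This proves (3.1a).

When $(-1)^ma_{2k}<0$, the vector $S_\lambda c^*$ is a solution for a suitable $\lambda>0$. At that point the tangent to the curve $\lambda\mapsto S_\lambda c^*$ is orthogonal to the gradients of $B_1,\dots,B_{k-1}$ but, by (2.3), not to the gradient of $B_k$. Together with (F3), this shows that all $k$ gradients are independent. The implicit function theorem gives (3.1b).

*Part (iii).* Consider the function $\max_{j\le k}|B_j(d;S_sa)|$ on the compact set
$$\{(s,d)\in[0,1]\times\mathbb R^k:\ \max(s,\|d\|)=1\}.$$
It is positive for $s>0$, by (2.3) and $a\notin\mathcal S_m$. It is positive for $s=0$ by (F1). Hence it has a minimum $\delta_0>0$.

Take $s=w/\rho$ and $d=S_sc$. Then $B_j(c;a)w^{2j}=\rho^{2j}B_j(d;S_sa)$, so that
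$$\max_{j\le k}|B_j(c;a)|w^{2j}\ge\delta_0\rho^{2k}\qquad\text{when }\rho\le1.$$
On polynomials in $\tau$ of degree at most $2k$, the supremum norm over $[\tau_0,1]$ is equivalent to the largest absolute coefficient. Applying (2.4) with $\tau w$ in place of $w$ therefore proves (3.2) for all $\rho$ below some $\rho_0>0$.

It remains to consider $w<\rho_0\le\rho$. Now put $d=S_wc$, which lies in the compact set $\mathcal D_0=\{d\in\mathcal D:\|d\|\ge\rho_0\}$. By (2.1), uniformly in $d$ and $\tau$,
$$b(c,\tau w)=f(x)(M_d(\tau)-1)+O(w),\qquad M_d(\tau)=\int K(y)Q_d'(\tau y)\,dy.$$
Since $Q_d$ is analytic near $[-1,1]$, the function $M_d$ is analytic near $[0,1]$. Its Taylor series at zero is $1+\sum_{j\ge1}\mu_{2j}B_j(d)\tau^{2j}$, by (A.1) below. Fact (F1) shows that $M_d$ is not constant, and so it is not identically one on $[\tau_0,1]$.

The supremum of $|M_d-1|$ over $[\tau_0,1]$ is continuous in $d$, and thus bounded away from zero on $\mathcal D_0$. Since $\rho=\|d\|$ is bounded on $\mathcal D_0$, (3.2) follows after decreasing $\kappa$ and $w_0$.

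*Part (iv).* By Lemma A.1, the expansion (2.4) now holds with $m$ terms. This gives the first statement. For given $a$, the complex solutions of (3.5) form a bounded algebraic set, which is therefore finite. For each solution, the further equation $B_m(c;a)=0$ holds for exactly one value of $a_{2m}$. □

*Proof of Theorem 2.* Write $w=w_n$ and $s_n=(nw)^{-1/2}$. Let $F_n$ be the empirical distribution function, and put
$$\alpha_n(v)=(n/w)^{1/2}\{(F_n-F)(x+wv)-(F_n-F)(x)\},\qquad|v|\le2.$$
When $w\to0$ and $nw\to\infty$, this local empirical process converges weakly, in the supremum norm, to $f(x)^{1/2}$ times a two-sided Brownian motion (cf. van der Vaart, 1998, Theorem 19.28 and Example 19.29).

For admissible $(c,w)$, integration by parts gives

$$\hat f(c,\tau w)-f(x)=b(c,\tau w)+s_nW_n(\tau,S_wc),\tag{3.6}$$

where
$$W_n(\tau,d)=-\tau^{-1}\int K'(y)\,\alpha_n(Q_d(\tau y))\,dy.$$
The identity holds simultaneously for all admissible $c$, so a random vector may be substituted. Since $Q_d(y)\to y$ uniformly on $[-1,1]$ as $d\to0$, the weak convergence implies

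$$\sup_{\tau,\ d\in\mathcal D}|W_n(\tau,d)|=O_p(1),\qquad\sup_{\tau,\ \|d\|\le\epsilon_n}|W_n(\tau,d)-W_n(\tau,0)|=o_p(1)\tag{3.7}$$

for every sequence $\epsilon_n\to0$. Here $\tau$ ranges over $[\tau_0,1]$.

*Part (i).* In this case $s_n=w^{2k}=r_n$. For $k=1$, take $\hat c_n=0$ and use (2.4), (3.6) and (3.7).

For $k\ge2$, let $\tilde f$ be a KDE with bandwidth $w$ and a smooth, compactly supported kernel of order $2k$. For $0\le i\le2k-2$, the estimate $\tilde f^{(i)}(x)$ has bias $O(w^{2k-i})$ and standard deviation $O(s_nw^{-i})$. Put $\hat a_i=\tilde f^{(i)}(x)/(i!\tilde f(x))$, or zero if $\tilde f(x)\le0$. Then
$$\hat a_i-a_i=O_p(w^{2k-i}),\qquad1\le i\le2k-2.$$

Let $\hat c_n$ minimize $\|c\|$ among the real solutions of (3.3) with $\hat a$ in place of $a'$, ties being broken lexicographically. By (3.4), $\|\hat c_n\|=O_p(1)$. Hence $(\hat c_n,w)$ is admissible with probability tending to one.

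Since $B_j$ is affine in $a_1,\dots,a_{2j}$, we have for $j<k$
$$B_j(\hat c_n;a)=B_j(\hat c_n;a)-B_j(\hat c_n;\hat a)=O_p(w^{2k-2j}).$$
Also $B_k(\hat c_n;a)=O_p(1)$. The assertion follows from (2.4), (3.6) and (3.7).

*Part (ii).* The number $r_n$ is a weighted geometric mean of $w^{2k}$ and $s_n$, so $r_n\le w^{2k}+s_n$.

Fix $M>0$ and $0<\delta\le\kappa/2$. Let $\Omega_n$ be the event that $(\hat c_n,w)$ is admissible, that the first supremum in (3.7) is at most $M$, and that $\Delta_n(\hat c_n,w)\le\delta r_n$. Write $\hat\rho=\rho(\hat c_n,w)$. On $\Omega_n$ and for large $n$, (3.2) and (3.6) give
$$\kappa\hat\rho^{2k}\le\delta(w^{2k}+s_n)+Ms_n.$$
Consequently

$$w^{2k}\le\hat\rho^{2k}\le M's_n,\qquad M'=1+2M/\kappa.\tag{3.8}$$

In particular, $\|S_w\hat c_n\|\le\hat\rho\to0$ uniformly on $\Omega_n$.

Choose distinct points $\tau_1,\dots,\tau_{k+1}\in[\tau_0,1]$, and solve the Vandermonde system
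$$\sum_l\gamma_l=1,\qquad\sum_l\gamma_l\tau_l^{2j}=0\quad(1\le j\le k).$$
By (2.4) and (3.8), $\sum_l\gamma_lb(\hat c_n,\tau_lw)=o(s_n)$ uniformly on $\Omega_n$. We form the same linear combination in (3.6) and use (3.7). This yields, on $\Omega_n$,
$$\Big|\sum_l\gamma_lW_n(\tau_l,0)\Big|\le\delta(M'+1)\sum_l|\gamma_l|+o_p(1).$$

The sum on the left is a centred and scaled KDE with kernel $K^*=\sum_l\gamma_lK(\cdot/\tau_l)/\tau_l$. It is asymptotically normal with variance $f(x)\int (K^*)^2$, which is positive because $\int K^*=1$. Therefore $\limsup_nP(\Omega_n)\le C\delta(M'+1)$, with $C$ independent of $\delta$ and $M$. Let $\delta\to0$ and then $M\to\infty$, using the first relation in (3.7). □

## APPENDIX

The first lemma identifies the bias coefficients. The other three involve polynomials only, and establish (F1)–(F3).

**LEMMA A.1.** Assume (A2), and let $f$ be positive with $2l$ continuous derivatives near $x$. Then, uniformly in $(c,w)$ as $\rho\to0$,
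$$b(c,w)=f(x)\sum_{j=1}^l\mu_{2j}B_j(c;a)w^{2j}+o(\rho^{2l}).$$

*Proof.* For small $\rho$ the pair is admissible. Replacing $f$ in (2.1) by its Taylor polynomial gives
$$E\hat f(c,w)=f(x)\int K(y)H(wy;c,a)\,dy+o(w^{2l}),$$
where
$$H(y;c,a)=\Big(1+\sum_{i=1}^{2l}a_iQ_c(y)^i\Big)Q_c'(y).$$
We have $H(0;c,a)=1$, and the substitution $y=g_c(t)$ shows that

$$\operatorname{Res}\,y^{-2j-1}H(y;c,a)=B_j(c;a),\qquad1\le j\le l.\tag{A.1}$$

For $a=0$ this holds for all $j\ge1$.

With $s=w/\rho\le1$ we have $H(wy;c,a)=H(\rho y;S_sc,S_sa)$, and $(S_sc,S_sa)$ stays in a compact set. For parameters in that set, $H$ is analytic and uniformly bounded on a fixed disc about zero. Its Taylor expansion through degree $2l$ therefore has remainder $O(\rho^{2l+1})$. The odd powers of $y$ integrate to zero against $K$. □

From now on we associate with $c\in\mathbb C^k\setminus\{0\}$ the polynomial
$$p(t)=t-2g_c(t).$$
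These are exactly the polynomials with $p(0)=0$, $p'(0)=-1$ and $2\le\deg p\le m$.

Suppose that $B_j(c)=0$ for $1\le j<\nu$, and put $\beta=2B_\nu(c)/(2\nu+1)$. By (A.1),
$$Q_c(y)-Q_c(-y)=2y+\beta y^{2\nu+1}+O(y^{2\nu+3}).$$
The local map $J(t)=Q_c(-g_c(t))$ satisfies $J(J(t))=t$ and $J'(0)=-1$. Setting $y=g_c(t)$ above gives $p(t)=J(t)+\beta t^{2\nu+1}+O(t^{2\nu+2})$. Hence

$$p(p(t))=t-\frac{4B_\nu(c)}{2\nu+1}t^{2\nu+1}+O(t^{2\nu+2}).\tag{A.2}$$

Since $p\circ p$ has degree at least four, it is not the identity. So there is a first index $\nu$ with $B_\nu(c)\ne0$.

**LEMMA A.2.** For every $c\in\mathbb C^k\setminus\{0\}$, this index satisfies $\nu\le k$. If $c$ is real and $\nu=k$, then $(-1)^mB_k(c)>0$.

*Proof.* We use the following theorem of Fatou (Milnor, 2006, §10). Let $P(t)=t+\gamma t^{N+1}+\cdots$ be a polynomial with $\gamma\ne0$ and $N\ge1$. For each of the $N$ complex numbers $v$ with $|v|=1$ and $\gamma v^N<0$, let $\mathcal A_v$ be the set of points whose orbit under $P$ tends to zero, without reaching it, with limiting direction $v$. Then each $\mathcal A_v$ contains a zero of $P'$.

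Apply this to $P=p\circ p$, with $N=2\nu$ and $\gamma=-4B_\nu(c)/(2\nu+1)$. The sets $\mathcal A_v$ are disjoint, and $p(\mathcal A_v)\subset\mathcal A_{-v}$ because $p'(0)=-1$. If $P'(t)=0$, then $t$ or $p(t)$ is a zero of $p'$. Thus each of the $\nu$ disjoint sets $\mathcal A_v\cup\mathcal A_{-v}$ contains a zero of $p'$. Since $\deg p'\le k$, we get $\nu\le k$.

Now let $c$ be real and $\nu=k$. Each of these unions then contains exactly one zero of $p'$. Suppose that $(-1)^k\gamma<0$. Then $\pm\mathrm i$ are among the directions $v$, and complex conjugation interchanges $\mathcal A_{\mathrm i}$ and $\mathcal A_{-\mathrm i}$. A zero of $p'$ in one of these sets produces a second zero in the other, which is impossible. Hence $(-1)^k\gamma>0$, that is, $(-1)^mB_k(c)>0$. □

**LEMMA A.3.** For every $k\ge1$ there is a real $c^*\ne0$ with $B_j(c^*)=0$ for $1\le j<k$.

For odd $k$, formula (2.2) shows that $g_{c^*}(t)=t+t^m$ will do. The following argument covers all $k$.

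*Proof.* By (A.2), it is enough to find a real polynomial $p$ of degree $m$ with

$$p(0)=0,\qquad p'(0)=-1,\qquad p(p(t))-t=O(t^{2k+1}).\tag{A.3}$$

We obtain it as a limit in which $2k+1$ fixed points of the second iterate merge.

*Step 1: a family of Blaschke products.* Put $\sigma=(-1)^{k+1}$ and
$$\zeta_j=\exp\{\mathrm i\pi(2j-k-1)/(2k)\},\qquad j=1,\dots,k.$$
This set of points is closed under conjugation, and the $\zeta_j^2$ are the $k$ distinct $k$th roots of $\sigma$. For small $\varepsilon>0$ and $r=1-\varepsilon$, define
$$T_\varepsilon(z)=-z\prod_{j=1}^k\frac{r-z/\zeta_j}{1-rz/\zeta_j}.$$
This is a Blaschke product of degree $m$, with $T_\varepsilon'(0)=-r^k$. It commutes with $z\mapsto\bar z$ and with $z\mapsto1/\bar z$. Moreover $|T_\varepsilon(z)|<|z|$ for $0<|z|<1$, and $|T_\varepsilon(z)|>|z|$ for $|z|>1$.

The $j$th factor equals $1-\varepsilon(\zeta_j+z)/(\zeta_j-z)+O(\varepsilon^2)$ away from $\zeta_j$. Therefore, as $\varepsilon\to0$,

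$$\frac{T_\varepsilon(T_\varepsilon(z))-z}{\varepsilon}\to-2z\sum_{j=1}^k\frac{\zeta_j^2+z^2}{\zeta_j^2-z^2}=-2kz\,\frac{\sigma+z^{2k}}{\sigma-z^{2k}},\tag{A.4}$$

locally uniformly on $\{z:z^{2k}\ne\sigma\}$.

By Hurwitz's theorem, $T_\varepsilon\circ T_\varepsilon$ has exactly one fixed point near each of the $2k$ solutions of $z^{2k}=-\sigma$. By this uniqueness and the symmetry $z\mapsto1/\bar z$, these fixed points lie on the unit circle. Let $\Gamma_\varepsilon$ be the union of the $2k$ closed radii ending at them.

For small $\varepsilon$, the sets $\Gamma_\varepsilon$ lie in a fixed compact subset of the domain of (A.4). The derivative of $T_\varepsilon(T_\varepsilon(z))-z$ is therefore $O(\varepsilon)$ on $\Gamma_\varepsilon$. Integrating from the outer end of each radius gives

$$|T_\varepsilon(T_\varepsilon(z))-z|\le C\varepsilon(1-|z|),\qquad z\in\Gamma_\varepsilon.\tag{A.5}$$

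*Step 2: passage to real polynomials.* We use the straightening theorem (Douady and Hubbard, 1985, Theorem 1). Let $T:U'\to U$ be a proper holomorphic map of degree $m\ge2$ between simply connected plane domains, with $U'$ relatively compact in $U$. Let $E$ be the set of points whose orbits remain in $U'$. Then there are a polynomial $p$ of degree $m$ and a quasiconformal homeomorphism $\chi$, defined near $E$, such that $\chi\circ T=p\circ\chi$ and $\bar\partial\chi=0$ almost everywhere on $E$. The set $\chi(E)$ is the filled Julia set of $p$, that is, the set of points with bounded orbit. If $E$ is connected, $p$ is unique up to affine conjugacy. Note that $\chi$ is holomorphic in the interior of $E$.

Take $U=\{|z|<R\}$, with $R>1$ so close to one that $T_\varepsilon$ has no critical value in $1\le|z|\le R$. This is possible because a finite Blaschke product has no critical point on the unit circle. Then $U'=T_\varepsilon^{-1}(U)$ consists of the closed unit disc and an adjoining annulus, and it is relatively compact in $U$. The set $E$ is the closed unit disc.

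We obtain $p_\varepsilon$ and $\chi_\varepsilon$, and translate so that $\chi_\varepsilon(0)=0$. Then $p_\varepsilon(0)=0$ and $p_\varepsilon'(0)=-r^k$. A finite attracting fixed point lies in the interior of the filled Julia set, so zero is the only one.

Write $p_\varepsilon(t)=\sum_jq_jt^j$. Since $T_\varepsilon$ commutes with conjugation, $\sum_j\bar q_jt^j$ is also a straightening of $T_\varepsilon$. The affine conjugacy between the two polynomials must fix zero. Hence $\bar q_j=q_j\omega^{j-1}$ for some $\omega$ and all $j$, and the case $j=m$ gives $|\omega|=1$. If $\xi^2=\omega$, all the numbers $q_j\xi^{j-1}$ are real. After a rotation and a dilation we may thus assume that $p_\varepsilon$ is real, with leading coefficient $\pm1$.

The filled Julia set of such a polynomial has logarithmic capacity one, and a continuum of capacity one has diameter at most four (Ransford, 1995, §§5.3 and 6.5). It follows that $|\chi_\varepsilon|\le4$ on the closed unit disc. All zeros of $p_\varepsilon$ belong to its filled Julia set, so the coefficients of $p_\varepsilon$ are bounded. Along a sequence $\varepsilon\to0$, the polynomials $p_\varepsilon$ converge to a real polynomial $p$ of degree $m$ with $p(0)=0$ and $p'(0)=-1$.

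*Step 3: the fixed points merge.* Cauchy's estimate gives $|\chi_\varepsilon'(z)|\le4/(1-|z|)$ for $|z|<1$. The segment from $z$ to $T_\varepsilon(T_\varepsilon(z))$ lies in the closed disc of radius $|z|$. So (A.5) implies
$$|p_\varepsilon(p_\varepsilon(t))-t|\le4C\varepsilon,\qquad t\in\chi_\varepsilon(\Gamma_\varepsilon).$$

Choose $\delta>0$ so that zero is the only root of $p(p(t))-t$ in $|t|\le\delta$. For small $\varepsilon$ in our sequence, the last inequality prevents $\chi_\varepsilon(\Gamma_\varepsilon)$ from meeting the circle $|t|=\delta$. This set is connected and contains zero, so it lies inside the circle.

It contains $2k+1$ distinct roots of $p_\varepsilon(p_\varepsilon(t))-t$, namely the images of zero and of the $2k$ endpoints. By Rouché's theorem, $p(p(t))-t$ has at least $2k+1$ roots in $|t|<\delta$, counted with multiplicity. All of them are at zero, which proves (A.3). □

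**LEMMA A.4.** If $c\ne0$ and $B_j(c)=0$ for $1\le j<k$, then the gradients of $B_1,\dots,B_{k-1}$ at $c$ are linearly independent.

*Proof.* We may assume $k\ge2$. Write $g=g_c$. By (A.2) and the identity $2g\circ p=p-p\circ p$,

$$(p\circ p)'(t)=1+O(t^{2k}),\qquad g(p(t))=-g(t)+O(t^{2k+1}).\tag{A.6}$$

Suppose that the gradients are dependent. We shall construct a rational function $\phi$ satisfying the invariance relation (A.8), and then show that no such function exists.

*Step 1: construction of $\phi$.* By (2.2),
$$\frac{\partial B_j}{\partial c_i}=-(2j+1)\operatorname{Res}\,t^{i+1}g(t)^{-2j-2}.$$
Hence there is a non-zero function $V(y)=\sum_{j=1}^{k-1}\lambda_jy^{-2j-2}$ with

$$\operatorname{Res}\,t^lV(g(t))=0\tag{A.7}$$

for $2\le l\le k+1$. Adding a multiple of $y^{-2}$ to $V$ leaves these equations unchanged, and we choose the multiple so that (A.7) also holds for $l=1$. Furthermore $\operatorname{Res}\,V(g(t))g'(t)=\operatorname{Res}V=0$, and $g'-1$ is a combination of $t,\dots,t^k$. So (A.7) holds for $l=0$ as well.

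Let $\psi$ be the principal part of $V\circ g$ at zero. It is non-zero, and by (A.7) it contains only powers $t^{-l}$ with $k+3\le l\le2k$. Consequently
$$\phi=\psi p'$$
is a non-zero combination of powers $t^{-l}$ with $3\le l\le2k$. In particular, $|\phi|$ is integrable with respect to area outside any neighbourhood of zero.

*Step 2: invariance.* We claim that

$$\sum_{t:\,p(t)=z}\frac{\phi(t)}{p'(t)^2}=\phi(z)\tag{A.8}$$

for every $z\ne0$ that is not a critical value of $p$.

The rational function $t\mapsto\psi(t)/(p(t)-z)$ has no residue at infinity. By the residue theorem, the left side of (A.8) therefore equals
$$\operatorname{Res}\frac{\psi(t)}{z-p(t)}=\sum_{l\ge0}z^{-l-1}\operatorname{Res}\,\psi(t)p(t)^l,$$
where the sum is finite. On the other hand, the substitution $z=p(t)$ gives
$$\operatorname{Res}\,\phi(z)z^l=\operatorname{Res}\,V(g(z))p'(z)z^l=\operatorname{Res}\,V(g(p(t)))\,(p\circ p)'(t)\,p(t)^l.$$
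The function $V$ is even, with a pole of order at most $2k$. By (A.6), $V(g(p(t)))(p\circ p)'(t)-\psi(t)$ is thus holomorphic at zero. The last residue equals $\operatorname{Res}\,\psi(t)p(t)^l$, and (A.8) follows.

*Step 3: contradiction.* For small $r>0$, let $D_r=Q_c(\{|y|<r\})$. By (A.6) there is a constant $C$ such that $p(D_{r'})\subset D_r$, where $r'=r-Cr^{2k+1}$. By (A.8), the function
$$G(z)=\sum_{t:\,p(t)=z}\frac{|\phi(t)|}{|p'(t)|^2}-|\phi(z)|$$
is non-negative. Integrating with respect to area and changing variables, we obtain
$$\int_{\mathbb C\setminus D_r}G=\int_{p^{-1}(\mathbb C\setminus D_r)}|\phi|-\int_{\mathbb C\setminus D_r}|\phi|\le\int_{D_r\setminus D_{r'}}|\phi|=O(r^2).$$
The last step uses that $D_r\setminus D_{r'}$ has area $O(r^{2k+2})$ and that $|\phi|=O(r^{-2k})$ there. Letting $r\to0$ shows that $G=0$ almost everywhere.

Take a small disc containing no critical value of $p$ and no zero or pole of $\phi$, and let $t(z)$ be a branch of $p^{-1}$ on it. Equality in the triangle inequality shows that the holomorphic function
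$$\frac{\phi(t(z))}{p'(t(z))^2\phi(z)}$$
is real on this disc. It is therefore a constant $\gamma$. Hence $\phi=\gamma\,(\phi\circ p)\,(p')^2$ as rational functions, and $\gamma\ne0$.

At infinity, $\phi$ vanishes to some order $N\ge3$. Comparing orders in the last identity gives
$$N=N\deg p-2(\deg p-1).$$
Since $\deg p\ge2$, this forces $N=2$, a contradiction. □
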